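# Fundamental Limits of Nonlinear Filters: A Change-of-Variables Formula for Entropy Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic bounds on prediction, generalization, and recursion depend on an entropy rate, and Shannon's formula tells how a linear filter changes this rate. We prove the corresponding formula for nonlinear filters with memory. The output rate equals the input rate, plus the logarithmic Fuglede–Kadison determinant of the linearized filter, minus the Kolmogorov–Sinai entropy of the input relative to the output. The filter may be noncausal, noninvertible, piecewise defined, of infinite memory, or given implicitly through hidden states. The input may be any stationary process or random field with a logarithmic moment. We assume a Hölder continuous derivative, and show that the theorem fails for every modulus of continuity weaker than all Hölder moduli. The consequences include a nonlinear Kolmogorov–Szegő formula for the entropic prediction bound, a sharp bound for stable leave-one-out learning, and an exact Bode identity for nonlinear recursions.

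## I. Introduction

Entropy limits the accuracy of prediction. Fang and Zhu [1] showed that the $\mathcal L_p$ error of any predictor of a stationary process is at least a fixed multiple of the exponential of its entropy rate. They derived similar bounds for generalization and for recursive algorithms. To use such a bound, one must know the entropy rate. Models are usually specified by a mechanism that turns noise into data, so the question becomes how that mechanism changes the rate.

For a linear filter $y=\psi*v$, the answer is Shannon's formula [2]:
$$h_\infty(y)=h_\infty(v)+\frac1{2\pi}\int_{-\pi}^{\pi}\log|\widehat\psi(\lambda)|\,d\lambda .\tag{1}$$
For Gaussian input, this is the Kolmogorov–Szegő formula. It also underlies the bounds of Kanter [3] and of Shepp, Slepian, and Wyner [4] for moving averages; see [5] for a study of its validity. Geiger and Kubin [6] proved an analogue for memoryless nonlinear maps and left systems with memory to future work. The finite-dimensional change of variables does not settle that case. Even the filter $y_k=v_k+2v_{k-1}$ has a unit triangular Jacobian on every block, yet it gains $\log2$ per sample.

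We prove that a nonlinear filter $y=F(v)$ with side information $x$ satisfies
$$h_\infty(y|x)=h_\infty(v|x)+\mathcal D(F)-H_\infty(v|y,x).\tag{2}$$
Here $\mathcal D(F)$ is the log-determinant per sample of the infinite random Jacobian. The last term is the rate at which the filter loses information, and it is finite whenever $\mathcal D(F)$ is. The main difficulty is that the Jacobian may have arbitrarily small singular values, in whose directions the nonlinearity dominates. We handle this by decoding the input at a rapidly decreasing sequence of scales. Finiteness of $\mathcal D(F)$ makes the total cost of describing these directions finite.

Several earlier results are related to (2). Entropic Bode relations for particular classes of feedback loops appear in [7]–[9]. Garcia, Kawan, and Yüksel [10] bound the channel capacity needed for control by a mean log-determinant. Kawan [11] bounds the data rate on a uniformly hyperbolic set by the positive Lyapunov exponents minus an entropy. That difference reappears in Section V, in an identity that needs no hyperbolicity. Pesin's formula for random maps [12], [13], in its additive-noise form, is a case of (2) in which the two differential entropy rates agree. Entropy equals a determinant for linear equations over the torus [14], [15], and we follow [15] in computing the determinant from positive compressions. To our knowledge, (2) is new for general nonlinear filters, even those of finite memory.

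Section II collects definitions and standard facts. Section III proves the formula, shows that its smoothness assumption is sharp, and applies it to prediction. Sections IV and V treat generalization and recursion, and Section VI concludes.

## II. Preliminaries

Processes are indexed by $\mathbb Z^\nu$ and are jointly stationary under the shifts $\theta^k$. Ergodicity is not assumed. Every real vector process $v$ is assumed to satisfy $\mathbb E\log(1+|v_0|)<\infty$. Hence $H(\lfloor v_0\rfloor)<\infty$, and differential entropies lie in $[-\infty,\infty)$. A process $q$ is *discrete* if it is countably valued and $H(q_0)<\infty$.

The side information $x$ takes values in any standard Borel space and may be absent. Conditioning on a process without a subscript means conditioning on its whole path. We write $\Lambda$ for a cube of $N$ sites, and $w$ for standard white Gaussian noise independent of everything else. Logarithms are natural.

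**Definition 1.** For a real process $y$ and a discrete process $q$, let
$$h_\infty(y|x)=\lim_{N\to\infty}\frac{h(y_\Lambda|x)}N,\qquad H_\infty(q|x)=\lim_{N\to\infty}\frac{H(q_\Lambda|x)}N .$$
For a real process $v$, let $H_\infty(v|x)=\sup_Q H_\infty(Q(v)|x)$, where $Q$ ranges over finite quantizers applied site by site.

The last quantity is the relative Kolmogorov–Sinai entropy. It depends only on the $\sigma$-fields generated by $(v,x)$ and by $x$. For $\nu=1$, replacing the shift by its $M$th power multiplies it by $M$ [16].

**Lemma 1.** Let $q,q'$ be discrete.

(a) The limits in Definition 1 are infima over cubes. They are unchanged if a conditioning process is restricted to $\Lambda$.

(b) We have $H_\infty(q,q'|x)=H_\infty(q|x)+H_\infty(q'|q,x)$ and
$$h_\infty(y|x)+H_\infty(q|y,x)=H_\infty(q|x)+h_\infty(y|q,x).\tag{3}$$

(c) For grid quantizers $Q_j$ with mesh tending to zero, $H_\infty(Q_j(v)|x)\to H_\infty(v|x)$. If $q$ is a function of $(v,x)$, then $H_\infty(v|x)=H_\infty(q|x)+H_\infty(v|q,x)$.

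(d) For bounded $y$, both $h_\infty(y+\varepsilon w|x)$ and $H_\infty(q|y+\varepsilon w,x)$ are upper semicontinuous at $\varepsilon=0$.

*Proof.* The first claim in (a) is subadditivity. For the second, tile $\Lambda$ by smaller cubes and condition each tile only on a fixed neighborhood. Let $\Lambda$, the neighborhood, and the tile grow, in that order. Part (b) follows from (a) and the finite chain rules.

For (c), note that $H(Q(v_0)|Q_j(v_0))\to0$ for each finite $Q$. For its second claim, expand $H_\infty(q,Q_j(v)|x)$ in both orders along dyadic grids, and use $H(q_0|Q_j(v),x)\to0$. Part (d) holds on each fixed cube by lower semicontinuity of relative entropy, and passes to the rates by (a). ∎

For $1\le p<\infty$, put $\gamma_p=2\Gamma(1+1/p)(p\mathrm e)^{1/p}$, and put $\gamma_\infty=2$. A scalar variable satisfies $h(e_0)\le\log(\gamma_p\|e_0\|_p)$. Equality holds exactly for densities proportional to $\exp(-c|t|^p)$, or for centered uniform densities if $p=\infty$ [1, Lemma 1]. We call a process *$p$-white* if it is i.i.d. with such a density and is independent of $x$. Since $h_\infty(e|x)\le h(e_\Lambda|x)/N\le h(e_0)$, we have
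$$\|e_0\|_p\ge\gamma_p^{-1}\exp h_\infty(e|x).\tag{4}$$
When the rate is finite, equality holds if and only if $e$ is $p$-white.

**Lemma 2.** Let $u,\rho$ be bounded random vectors in $\mathbb R^m$. For $M\succeq0$, put $\mathcal I(M)=I(u;M^{1/2}u+w)$. Then $I(u;Tu+w)=\mathcal I(T^{\mathsf T}T)$ for every matrix $T$, and the following hold.

(a) $\mathcal I(M)\le\mathcal I(M+M')\le\mathcal I(M)+\frac12\operatorname{tr}(M'\operatorname{Cov}u)$ for $M'\succeq0$.

(b) $\mathcal I(M')\le\mathcal I(M)+\frac12\log(\det M'/\det M)$ for $0\prec M\preceq M'$.

(c) $|h(u+\rho+\varepsilon w)-h(u+\varepsilon w)|\le m\tau/2+\mathbb E|\rho|^2/(\tau\varepsilon^2)$ for $0<\tau\le1$.

*Proof.* The statistic $T^{\mathsf T}(Tu+w)$ is sufficient, so $\mathcal I(M+M')$ is the information in two conditionally independent observations. Subadditivity and the Gaussian maximum-entropy bound give (a).

Next, $\mathcal I(M)-\frac12\log\det M=h(u+M^{-1/2}w)-h(w)$. Independent noise increases entropy, which gives (b).

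For (c), apply (a) to the vector $(u,\rho)$ using $|s+t|^2\le(1+\tau)|s|^2+2|t|^2/\tau$. Remove the factor $1+\tau$ by (b), and then exchange $u$ and $u+\rho$. ∎

**Definition 2.** Let $v_k\in\mathbb R^D$. A *mode process* is a discrete process $b_k=b(\theta^kv,\theta^kx)$ such that $b_k$ determines $\lfloor v_k\rfloor$. Put $\xi=(x,b)$ and $\langle v\rangle=v-\lfloor v\rfloor$. A filter
$$F(v)_k=f(\theta^k\langle v\rangle,\theta^k\xi)$$
is *admissible* if, for all configurations $a,a'$ with entries in $[0,1]^D$,
$$|f(a,\xi)-f(a',\xi)|\le L(\xi)\sum_i c_i|a_i-a_i'|,\tag{5}$$
$$\|\partial_if(a,\xi)-\partial_if(a',\xi)\|\le L(\xi)\,c_i\,\|a-a'\|_\infty^\alpha .\tag{6}$$
Here $0<\alpha\le1$, $\sum_ic_i<\infty$, $L\ge1$, and $\mathbb E\log L<\infty$. The *Jacobian* of $F$ is the infinite random matrix with blocks $J_{k,k+i}=\partial_if(\theta^k\langle v\rangle,\theta^k\xi)$.

This class includes finite-memory polynomial filters, and summable linear filters with integrable input. It also includes threshold models and ReLU networks, with the active piece recorded in the mode. No continuity between pieces is required. Finitely many admissible filters can be given common $b,L,c,\alpha$ and stacked into one.

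**Definition 3.** If $F$ is admissible with values in $\mathbb R^D$, let
$$\mathcal D(F)=\lim_{N\to\infty}\frac1{2N}\,\mathbb E\log\det (JJ^{\mathsf T})_\Lambda\in[-\infty,\infty).$$
A subscript $\Lambda$ on a matrix denotes restriction of both rows and columns to $\Lambda$.

By Fischer's determinant inequality, the limit exists and is an infimum. The next lemma identifies it as a logarithmic Fuglede–Kadison determinant. For a scalar convolution on $\mathbb Z$, it is therefore the integral in (1).

**Lemma 3.** If $L=1$, the expected counting measure of the singular values of $J_\Lambda$, divided by $N$, converges weakly to a measure $\mu$. All these measures are supported in a common compact interval, and $\mathcal D(F)=\int\log\sigma\,d\mu(\sigma)$.

*Proof.* Since $\|J_{k,k+i}\|\le c_i$, we have $\|J\|\le\sum c_i$. Define $\mu$ by $\int\varphi(\sigma^2)\,d\mu=\mathbb E\operatorname{tr}\varphi(JJ^{\mathsf T})_{00}$.

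Expand the trace of a power of $J_\Lambda J_\Lambda^{\mathsf T}$, or of $(JJ^{\mathsf T})_\Lambda$, as a sum over closed paths. The sum is absolutely convergent, and the fraction of translates of a given path that lie in $\Lambda$ tends to one. Thus the normalized expected traces converge to the even moments of $\mu$. This gives weak convergence.

For $t>0$, Fischer's inequality now gives
$$\int\log(\sigma^2+t)\,d\mu=\inf_\Lambda\frac1N\,\mathbb E\log\det\big((JJ^{\mathsf T})_\Lambda+tI\big).$$
Take the infimum over $t$ and exchange the two infima. ∎

## III. Fundamental Limits of Filtering and Prediction

**Theorem 1.** Let $y=F(v)$, where $F$ is admissible and $y_k,v_k\in\mathbb R^D$. If $\mathcal D(F)>-\infty$, then $H_\infty(v|y,x)<\infty$ and
$$h_\infty(y|x)=h_\infty(v|x)+\mathcal D(F)-H_\infty(v|y,x).$$
If $\mathcal D(F)=-\infty$, then $h_\infty(y|x)=-\infty$.

To cover hidden states, we prove a more general statement. In it, $v$ collects all the signals of a system, $R(v)=0$ is the system's equation, and $y,z$ are two observations.

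**Theorem 2.** Let $v_k\in\mathbb R^D$. Let $R,F,G$ be admissible filters with values in $\mathbb R^{D-d},\mathbb R^d,\mathbb R^d$, respectively. Suppose that $R(v)=0$ almost surely, and put $y=F(v)$ and $z=G(v)$.

If $\mathcal D(R,F)>-\infty$, then $H_\infty(v|y,x)<\infty$. If in addition $\mathcal D(R,G)>-\infty$, then
$$h_\infty(z|x)+H_\infty(v|z,x)-\mathcal D(R,G)=h_\infty(y|x)+H_\infty(v|y,x)-\mathcal D(R,F).\tag{7}$$
If $\mathcal D(R,F)>-\infty$ but $\mathcal D(R,G)=-\infty$, then $h_\infty(z|x)=-\infty$.

Theorem 1 is the case $d=D$ in which one of the two filters is the identity.

### A. Proof of the Formula

We first reduce to bounded signals and fix a sequence of scales. We then prove two propositions, from which Theorem 2 follows.

*Reduction.* By Lemma 1(b) and (c),
$$h_\infty(y|x)+H_\infty(b|y,x)=H_\infty(b|x)+h_\infty(y|\xi),$$
$$H_\infty(v|y,x)=H_\infty(b|y,x)+H_\infty(v|y,\xi),$$
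and likewise for $z$. All entropies of $b$ are finite. Hence replacing $x$ by $\xi$ preserves the finiteness claims and lowers both sides of (7) by $H_\infty(b|x)$.

We may then replace $v$ by $\langle v\rangle$, and subtract from $F$ and $G$ their values at $a=0$. Finally, divide all three filters at site $k$ by $L(\theta^k\xi)$. This lowers both differential entropy rates by $d\,\mathbb E\log L$ and both determinants by $D\,\mathbb E\log L$.

We may therefore assume that $\xi=x$, $L=1$, $v_k\in[0,1)^D$, and $y,z$ are bounded. Let $J^y,J^z$ be the Jacobians of $(R,F),(R,G)$, with measures $\mu_y,\mu_z$ from Lemma 3. In this subsection, $C$ denotes constants depending only on $D$, $\alpha$, and $\sum c_i$. For a random vector $a$, write $\|a\|_N=(\mathbb E|a|^2/N)^{1/2}$.

*Scales.* Define
$$r_0=\tfrac12,\qquad \eta_j=r_j^{\alpha/7},\qquad r_{j+1}=r_j\eta_j,\qquad\varepsilon_j=r_j\eta_j^4 .$$
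Then $\log(1/\eta_j)$ grows geometrically.

For each $j\ge1$ and each coordinate of $v_0$, choose a translate of the grid $r_j\mathbb Z$ such that the coordinate lies within $r_j\eta_{j-1}$ of the grid with probability at most $2\eta_{j-1}$. Such a translate exists by averaging. Let $q^j_k$ be the cell containing $v_k$.

*Linearization.* Fix $j$ and write $r=r_j$, $\eta=\eta_j$. Let $\hat v_k\in[0,1]^D$ be a fixed representative of the cell $q_k^j$, and put $u=(v-\hat v)_\Lambda$. Let $A,B,B'$ be the Jacobians of $R,F,G$ at $\hat v$, restricted to $\Lambda$. They are functions of $(q^j,x)$. For all large $N$,
$$0=R(\hat v)_\Lambda+Au+\rho_0,\quad y_\Lambda=F(\hat v)_\Lambda+Bu+\rho_1,\quad z_\Lambda=G(\hat v)_\Lambda+B'u+\rho_2,\tag{8}$$
where
$$|u|\le r\sqrt{DN},\qquad|\rho_i|\le Cr\eta^7\sqrt N .$$
Indeed, (6) bounds the Taylor remainder at each site by $Cr^{1+\alpha}$ for finitely supported perturbations, and (5) extends this to all perturbations. Omitting the linear terms from outside $\Lambda$ costs $o(\sqrt N)$, since $\sum c_i<\infty$.

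By (6), the square matrices $K=\binom AB$ and $K'=\binom A{B'}$ satisfy
$$\|K-J^y_\Lambda\|+\|K'-J^z_\Lambda\|\le C\eta^7.\tag{9}$$

The first proposition says that small noise on the output does not increase the information loss, even when the input is resolved almost down to the noise level.

**Proposition 1.** If $\mathcal D(R,F)>-\infty$, then
$$\limsup_{j\to\infty}H_\infty(q^j|y+\varepsilon_jw,x)\le H_\infty(v|y,x)<\infty .$$

*Proof.* Fix a large $j$ and $0\le\varepsilon\le\varepsilon_j$. We bound the cost of describing $q^{j+1}_\Lambda$ to a decoder who knows $\mathcal G=\sigma(q^j,y+\varepsilon w,x)$.

By (8), the decoder knows $Ku$ up to an error of $\|\cdot\|_N$-norm at most $Cr\eta^4$. Let $P$ project onto the right singular vectors of $K$ with singular values at most $\eta$. Inverting $K$ on the other singular directions gives $(I-P)u$ with error at most $Cr\eta^3$.

The vector $Pu$ lies in a ball of radius $r\sqrt{DN}$ in the range of $P$. This ball has an $\eta^3r\sqrt{DN}$-net with at most $(3/\eta^3)^{\operatorname{rank}P}$ points, which can be chosen measurably in $K$. We send the index of the nearest point. Its entropy given $\mathcal G$ is at most $\mathbb E[\operatorname{rank}P]\log(3/\eta^3)$. For $j$ so large that the right side of (9) is at most $\eta$, Lemma 3 gives
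$$\limsup_{N\to\infty}\mathbb E[\operatorname{rank}P]/N\le\mu_y([0,2\eta]).$$
The decoder now has an estimate $\check v$ with
$$\|\check v-v_\Lambda\|_N\le Cr\eta^3=Cr_{j+1}\eta^2.$$

Consider one scalar coordinate. Let $t$ be its absolute estimation error divided by $r_{j+1}$. Let $Z$ be the difference between its true and estimated cell indices at level $j+1$.

- If $t\le\eta$, then $|Z|\le1$, and $Z=0$ unless the coordinate is within $r_{j+1}\eta$ of the grid.
- If $t>\eta$, then $|Z|\le t+1\le2t/\eta$.

Thus the average of $\mathbb E|Z|$ over all coordinates is at most $C\eta$. Every integer variable satisfies $H(Z)\le3\sqrt{\mathbb E|Z|}$, by the geometric maximum-entropy bound for $|Z|$ and one bit for a nonzero sign. Sending all the corrections $Z$ therefore gives
$$H_\infty(q^{j+1}|q^j,y+\varepsilon w,x)\le\delta_j:=\mu_y([0,2\eta_j])\log\frac3{\eta_j^3}+C\sqrt{\eta_j}.\tag{10}$$

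Geometric growth of $\log(1/\eta_j)$ implies
$$\sum_{j:\,2\eta_j\ge\sigma}\log\frac3{\eta_j^3}\le C\Big(1+\log^+\frac1\sigma\Big).$$
The right side is $\mu_y$-integrable by Lemma 3. Hence $\sum_j\delta_j<\infty$.

Since $\varepsilon_j$ decreases, we can chain (10). For large $i<j$ and $0\le\varepsilon\le\varepsilon_j$,
$$H_\infty(q^j|y+\varepsilon w,x)\le H_\infty(q^i|y+\varepsilon w,x)+\sum_{l\ge i}\delta_l .$$
Taking $\varepsilon=0$ and $j\to\infty$ proves finiteness, by Lemma 1(c). For the other claim, take $\varepsilon=\varepsilon_j$, let $j\to\infty$ using Lemma 1(d), and then let $i\to\infty$. ∎

The second proposition compares the two outputs inside one cell.

**Proposition 2.** If $\mathcal D(R,F)>-\infty$, then
$$h_\infty(z|q^j,x)\le h_\infty(y+\varepsilon_jw|q^j,x)+\int\log(\sigma+C\eta_j)\,d\mu_z-\mathcal D(R,F)+C\eta_j .$$

*Proof.* Condition on $(q^j,x)$, and apply Lemma 2 to the conditional law of $u$. Put $\varepsilon=r\eta^4$, $\varepsilon'=r\eta^5$, and
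$$M=\frac{A^{\mathsf T}A}{\varepsilon'^2}+\frac{B^{\mathsf T}B}{\varepsilon^2}+\frac{\eta^2}{r^2}I,\qquad M'=M+\frac{B'^{\mathsf T}B'}{\varepsilon'^2}.$$
By (8), $Au$ is within $|\rho_0|$ of a constant. Lemma 2(a) thus gives $\mathcal I(M)\le\mathcal I(B^{\mathsf T}B/\varepsilon^2)+CN\eta^2$. Monotonicity and Lemma 2(b) then yield
$$\mathcal I\Big(\frac{B'^{\mathsf T}B'}{\varepsilon'^2}\Big)\le\mathcal I(M')\le\mathcal I\Big(\frac{B^{\mathsf T}B}{\varepsilon^2}\Big)+\frac12\log\frac{\det M'}{\det M}+CN\eta^2.\tag{11}$$

We have $M'\preceq\varepsilon'^{-2}(K'^{\mathsf T}K'+C\eta^2I)$. Writing $\sigma_i$ for singular values and using (9), we get
$$\tfrac12\log\det M'\le-DN\log\varepsilon'+\sum_i\log\big(\sigma_i(J^z_\Lambda)+C\eta\big).$$

Let $S$ be diagonal, with entries $1/\varepsilon'$ on the rows of $A$ and $1/\varepsilon$ on the rows of $B$. Since $SK$ is square,
$$\det M=\det\big(SKK^{\mathsf T}S+\eta^2r^{-2}I\big)\ge(\det S)^2\det(KK^{\mathsf T}+\eta^{12}I).$$
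The function $\frac12\log(\sigma^2+\eta^{12})$ is $\eta^{-6}$-Lipschitz in $\sigma$. So (9) gives
$$\tfrac12\log\det M\ge-(D-d)N\log\varepsilon'-dN\log\varepsilon+\tfrac12\sum_i\log\big(\sigma_i(J^y_\Lambda)^2+\eta^{12}\big)-CN\eta .$$

Now $h(Bu+\varepsilon w)=\mathcal I(B^{\mathsf T}B/\varepsilon^2)+dN\log(\varepsilon\sqrt{2\pi \mathrm e})$, and similarly for $B'$ and $\varepsilon'$. On substituting into (11), the terms in $\log\varepsilon$ and $\log\varepsilon'$ cancel:
$$h(B'u+\varepsilon'w)\le h(Bu+\varepsilon w)+\sum_i\log\big(\sigma_i(J^z_\Lambda)+C\eta\big)-\tfrac12\sum_i\log\big(\sigma_i(J^y_\Lambda)^2+\eta^{12}\big)+CN\eta .$$

By (8) and Lemma 2(c) with $\tau=\eta^2$, we may replace $B'u$ by $z_\Lambda$ and $Bu$ by $y_\Lambda$ at a cost of $CN\eta^2$. Removing the noise on the left only lowers its entropy. Take expectations, divide by $N$, and apply Lemma 3. The claim follows because $\frac12\int\log(\sigma^2+\eta^{12})\,d\mu_y\ge\mathcal D(R,F)$. ∎

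*Proof of Theorem 2.* Finiteness is part of Proposition 1. Add $H_\infty(q^j|x)$ to both sides of Proposition 2 and use (3):
$$\begin{aligned}h_\infty(z|x)+H_\infty(q^j|z,x)\le{}&h_\infty(y+\varepsilon_jw|x)+H_\infty(q^j|y+\varepsilon_jw,x)\\&+\int\log(\sigma+C\eta_j)\,d\mu_z-\mathcal D(R,F)+C\eta_j .\end{aligned}$$
Let $j\to\infty$. By Lemma 1(d) and Proposition 1, the first two terms on the right have upper limit at most $h_\infty(y|x)+H_\infty(v|y,x)$. The integral decreases to $\mathcal D(R,G)$.

If this limit is $-\infty$, then $h_\infty(z|x)=-\infty$. Otherwise Lemma 1(c) gives "$\le$" in (7), and exchanging $F$ and $G$ gives equality. ∎

### B. Sharpness of the Hölder Condition

**Theorem 3.** Let $\omega:[0,1]\to[0,1]$ be a concave, strictly increasing modulus of continuity with $\log\omega(r)/\log r\to0$ as $r\to0$. Replace $\|a-a'\|_\infty^\alpha$ in (6) by $\omega(\|a-a'\|_\infty)$. Then Theorem 1 fails. More precisely, there are a scalar i.i.d. input on $\mathbb Z$, independent side information, and a filter with $L=1$ and a single mode such that
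$$h_\infty(v|x)>-\infty,\qquad\mathcal D(F)>-\infty,\qquad h_\infty(F(v)|x)=-\infty .$$

*Proof.* We erase binary digits of the input at sparse sites, using slowly varying corrections that a linear filter almost annihilates.

*The input.* Let $v_k$ be i.i.d. and uniform on
$$E=\{t\in[0,1]:\operatorname{dist}(t,2^{-j}\mathbb Z)\ge2^{-j}/(4j^2)\text{ for all }j\ge1\}.$$
This set has measure at least $1-\pi^2/12>0$, so $h_\infty(v)$ is finite. Choose smooth $d_j:[0,1]\to[0,1]$ equal to the $j$th binary digit near $E$, with $|d_j'|\le C2^jj^2$ and $|d_j''|\le C4^jj^4$. Concavity of $\omega$ gives
$$2^{-j}|d_j'(t)-d_j'(t')|\le Cj^4\min(1,2^j|t-t'|)\le Cj^4\frac{\omega(|t-t'|)}{\omega(2^{-j})}.\tag{12}$$

*The linear filter.* The assumption on $\omega$ lets us choose powers of two $4\le M_1<M_2<\cdots$ such that $\kappa_i=M_i^{-7}\omega(2^{-M_i})$ satisfies $\log(1/\kappa_i)\le2^{-i}M_i$. Put $M_0=0$ and $\kappa_0=1$. Set $\ell_j=M_i$ for $M_{i-1}<j\le M_i$. Then $\sum_j1/\ell_j=\infty$.

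Let $\varphi_\ell(k)=[\sin(\pi k/\ell)/(\pi k/\ell)]^2$. This kernel vanishes at nonzero multiples of $\ell$ and sums to one on each residue class modulo $\ell$. Its spectrum lies in $|\lambda|\le2\pi/\ell$.

The kernel $V_\ell=(4\varphi_{\ell/2}-\varphi_\ell)/\ell$ has $\|V_\ell\|_1\le3$. Its Fourier transform lies in $[0,1]$, equals one for $|\lambda|\le2\pi/\ell$, and vanishes for $4\pi/\ell\le|\lambda|\le\pi$. With $\delta_0$ the unit impulse, define
$$\psi=\sum_{i\ge0}\kappa_i(\delta_0-V_{M_{i+1}}).$$
Then $\widehat\psi\ge\kappa_i$ for $|\lambda|\ge4\pi/M_{i+1}$, so $\int\log\widehat\psi>-\infty$. The terms with index below $i$ annihilate $\varphi_{M_i}$, so $\|\psi*\varphi_{M_i}\|_1\le8M_i\kappa_i$.

*The nonlinear filter.* Let $x_k=\Theta+k$, where $\Theta$ is an independent uniform 2-adic integer. Let $\chi_{j,k}$ indicate that $\ell_j$ divides $x_k$. Put
$$u=v-\sum_{j\ge1}2^{-j}\varphi_{\ell_j}*\big(\chi_j\,d_j(v)\big),\qquad F(v)=\psi*u .$$
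By (12), condition (5) and the modified condition (6) hold with summable weights, because
$$\sum_j\frac{j^4\|\psi*\varphi_{\ell_j}\|_1}{\omega(2^{-j})}\le8\sum_{i\ge1}\frac1{M_i}<\infty .$$
Every $d_j'$ vanishes on $E$. The Jacobian is therefore almost surely convolution by $\psi$, and $\mathcal D(F)>-\infty$.

On the other hand,
$$u_0=\sum_j2^{-j}\Big[d_j(v_0)-\big(\varphi_{\ell_j}*(\chi_jd_j(v))\big)_0\Big].$$
Each bracket lies in $[-1,1]$ and vanishes when $\chi_{j,0}=1$. These indices form an initial segment $\{1,\dots,T\}$, where $T$ is a function of $x$ and $\mathbb ET=\sum_j1/\ell_j=\infty$. Thus $|u_0|\le2^{-T}$, and $h(u_0|x)=-\infty$. Theorem 1 for the linear filter $\psi$ now gives $h_\infty(F(v)|x)=-\infty$. ∎

### C. Relation to the Kolmogorov–Szegő Formula

**Corollary 1.** Let $\nu=D=1$, let $y=F(v)$ with $F$ admissible, and suppose that $h_\infty(v|x)>-\infty$. The entropic prediction bound $\gamma_p^{-1}\exp h_\infty(y|x)$ is positive if and only if $\mathcal D(F)>-\infty$. In that case, every predictor $\hat y_k$ based on $(y_i)_{i<k}$ and $x$ satisfies
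$$\|y_k-\hat y_k\|_p\ge\gamma_p^{-1}\exp\big\{h_\infty(v|x)+\mathcal D(F)-H_\infty(v|y,x)\big\}>0 .$$

*Proof.* As in [1], an error of finite $\mathcal L_p$ norm satisfies
$$\log(\gamma_p\|y_k-\hat y_k\|_p)\ge h(y_k|(y_i)_{i<k},x)=h_\infty(y|x).$$
Now apply Theorem 1. ∎

For white Gaussian input, a linear filter with a summable inverse, and $p=2$, the bound is the Kolmogorov–Szegő value. In general, $\mathcal D(F)>-\infty$ takes the place of Szegő's condition. A filter satisfying it cannot make the output perfectly predictable, however far it is from being invertible.

## IV. Fundamental Limits of Generalization

Let $(x_k,y_k)$, $k\in\mathbb Z^\nu$, be inputs and scalar labels. A leave-one-out learner forms $\hat y_k=g(y)_k$ from all the inputs and all the labels except $y_k$. Its error $e=y-g(y)$ is a noncausal filter of the labels.

**Theorem 4.** Let $g$ be admissible, and suppose that $h_\infty(y|x)$ and $\mathcal D(\mathrm{id}-g)$ are finite. Then
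$$\|e_0\|_p\ge\gamma_p^{-1}\exp\big\{h_\infty(y|x)+\mathcal D(\mathrm{id}-g)-H_\infty(y|e,x)\big\},$$
with equality if and only if $e$ is $p$-white.

*Proof.* By Theorem 1, the exponent equals $h_\infty(e|x)$. Apply (4). ∎

Call $g$ *$\rho$-stable* if it meets two conditions. First, as a function of the labels themselves, it satisfies (5) and (6) globally with $L=1$. Second, changing finitely many labels by a vector $\delta$ changes the predictions by at most $\rho|\delta|$ in $\ell^2$.

**Corollary 2.** If $\mathbb Ey_0^2<\infty$ and $g$ is $\rho$-stable with $\rho<1$, then
$$\|y_0-\hat y_0\|_p\ge\sqrt{1-\rho^2}\;\gamma_p^{-1}\exp h_\infty(y|x).$$
The factor $\sqrt{1-\rho^2}$ is optimal for every $p$ and $\rho$.

*Proof.* Let $y'$ be a conditionally independent copy of $y$ given $(e,x)$. Then $y-y'=g(y)-g(y')$. Change the labels from $y$ to $y'$, first inside $\Lambda$ and then outside it. This gives
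$$\|(y-y')_\Lambda\|_N\le\rho\|(y-y')_\Lambda\|_N+o(1).$$
Hence $y=y'$, and $H_\infty(y|e,x)=0$.

Let $S$ be the Jacobian of $g$, and let $T$ be the symmetric part of $S_\Lambda$. The eigenvalues of $T$ lie in $[-\rho,\rho]$. They sum to zero, because $\hat y_k$ does not use $y_k$.

Adding a skew-symmetric matrix to a positive definite matrix does not decrease its determinant. Together with concavity of $\log(1-t)$, this gives
$$\det(I-S_\Lambda)\ge\det(I-T)\ge(1-\rho^2)^{N/2}.$$
For $J=I-S$, we have $(JJ^{\mathsf T})_\Lambda\succeq J_\Lambda J_\Lambda^{\mathsf T}$. Thus $\mathcal D(\mathrm{id}-g)\ge\frac12\log(1-\rho^2)$, and Theorem 4 gives the bound.

For optimality, let $g$ be linear, with frequency response a Fejér mean of $\rho\operatorname{sign}(\cos\lambda_1)$. Let $y=(\mathrm{id}-g)^{-1}e$ with $e$ $p$-white. Equality holds in Theorem 4, and $\mathcal D(\mathrm{id}-g)\to\frac12\log(1-\rho^2)$ as the order of the mean grows. ∎

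The generalization bound of [1] conditions on all the other labels and can vanish. It does so for $y_k=w_k-w_{k-1}$, whereas the bound of Corollary 2 is positive.

## V. Fundamental Limits of Recursion

Let $\nu=1$, and consider a stationary solution of
$$s_{k+1}=\phi(s_k,n_k,x_k),\qquad z_k=n_k+g(s_k,x_k),\tag{13}$$
where $s_k\in\mathbb R^m$ and $n_k,z_k\in\mathbb R^d$. We assume that $\phi$ and $g$ are admissible and memoryless. That is, their modes, smooth pieces, and constants $L$ at time $k$ depend only on the displayed arguments. The input $n$ need not be white, and the solution need not be causal.

In a feedback loop, $n$ is the disturbance and $z$ is the error. In a recursive predictor, $n$ is the data and $z$ is the residual. The choice $\phi=s+g+n$ makes $z$ the recursive difference studied in [1].

The state can be regarded as driven by either $n$ or $z$. The two linearizations are
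$$A^n_k=\partial_s\phi,\qquad A^z_k=\partial_s\phi-\partial_n\phi\,\partial_sg .$$
Let $\lambda_+^n$ and $\lambda_+^z$ be the expected sums of their positive Lyapunov exponents. Define
$$\Delta_n=\lambda^n_+-H_\infty(s|n,x),\qquad\Delta_z=\lambda^z_+-H_\infty(s|z,x).$$

**Theorem 5.** We have $0\le\Delta_n\le\lambda_+^n$, $0\le\Delta_z\le\lambda_+^z$, and
$$h_\infty(z|x)=h_\infty(n|x)+\Delta_z-\Delta_n.\tag{14}$$
If $d=1$ and $h_\infty(n|x)$ is finite, then
$$\|z_0\|_p\ge\gamma_p^{-1}\exp\{h_\infty(n|x)+\Delta_z-\Delta_n\},$$
with equality if and only if $z$ is $p$-white.

We first evaluate the determinants. The link between such determinants and Lyapunov exponents is known [17]; see also [18, Lemma A.2] for the matrix sum used below.

**Proposition 3.** Let $v=(s,n)$, $R(v)_k=s_{k+1}-\phi(s_k,n_k,x_k)$, $F(v)=n$, and $G(v)=z$. Then $\mathcal D(R,F)=\lambda^n_+$ and $\mathcal D(R,G)=\lambda^z_+$.

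*Proof.* It suffices to treat $G$, since $g=0$ gives $F$. Put $\Phi_k=A^z_{k-1}\cdots A^z_0$, with $\Phi_0=I$, and let $C_k=\partial_sg$ at time $k$.

The Jacobian rows at times $0,\dots,N-1$ involve only $s_0$ and $(n_0,s_1,\dots,n_{N-1},s_N)$. After reordering the rows, they form a unit triangular matrix $U$ in the latter variables. They can thus be written as $U[-T\ \ I]$, where $T$ maps $\delta s_0$ to the solution of the linearized equations:
$$\delta s_k=\Phi_k\delta s_0,\qquad\delta n_k=-C_k\Phi_k\delta s_0.$$
Hence $\det(JJ^{\mathsf T})_\Lambda=\det(I+T^{\mathsf T}T)=\det W_N$, where
$$W_N=\sum_{k=0}^N\Phi_k^{\mathsf T}\Phi_k+\sum_{k=0}^{N-1}\Phi_k^{\mathsf T}C_k^{\mathsf T}C_k\Phi_k .$$

Since $\log^+\|A_0^z\|$ is integrable, Oseledets' theorem [19] applies. Almost surely, $k^{-1}\log\sigma_i(\Phi_k)\to\lambda_i$, and there is an orthonormal basis $(f_i)$ with $k^{-1}\log|\Phi_kf_i|\to\lambda_i$. Also, $\log^+\|C_k\|=o(k)$ almost surely.

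Bound $\det W_N$ below by $\det(I+\Phi_N^{\mathsf T}\Phi_N)$, and above by Hadamard's inequality in the basis $(f_i)$. This gives
$$\frac1{2N}\log\det W_N\to\sum_i\max(\lambda_i,0)\quad\text{almost surely}.$$
These variables lie between $0$ and a constant multiple of $1+N^{-1}\sum_{k<N}\log L(\theta^k\xi)$. They are therefore uniformly integrable, and their expectations converge. ∎

*Proof of Theorem 5.* Given $x$ and either $n$ or $z$, the process $s$ determines $v$. Theorem 2 and Proposition 3 therefore give (14), and (4) gives the norm bound.

It remains to prove $\Delta_z\ge0$, which includes $\Delta_n\ge0$ as the case $g=0$. We follow Ruelle's argument [20]. Fix $M$, and let $Q$ be the dyadic quantizer of mesh $\delta$. The modes $b_0,\dots,b_{M-1}$ are functions of $(s_0,z,x)$, so their entropy given $(Q(s_0),z,x)$ tends to zero with $\delta$.

Consider two trajectories that share these modes and $(Q(s_0),z,x)$. Applying (5) and (6) at each step gives
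$$|s_M'-s_M-\Phi_M(s_0'-s_0)|\le Y_M\delta^{1+\alpha},$$
where $Y_M$ does not depend on $\delta$ and $\mathbb E\log(1+Y_M)<\infty$. The number of possible values of $Q(s_M)$ is thus at most
$$C(1+Y_M\delta^\alpha)^m\prod_i\max(1,\sigma_i(\Phi_M)),$$
with $C$ depending only on $m$.

The samples $(s_{Mk})_k$, together with $(z,x)$, determine $s$. Apply Lemma 1(c) to the $M$th power of the shift and let $\delta\to0$. We obtain
$$M\,H_\infty(s|z,x)\le\log C+\mathbb E\sum_i\log^+\sigma_i(\Phi_M).$$
Dividing by $M$ and letting $M\to\infty$ gives $H_\infty(s|z,x)\le\lambda^z_+$. ∎

We close with three special cases.

- **Stable loops.** If $\lambda_+^n=0$, then $h_\infty(z|x)=h_\infty(n|x)+\Delta_z$. The bound based on the input entropy alone improves by the factor $\exp\Delta_z$. For a linear loop with no open-loop pole on the unit circle, $z$ determines $s$, and $\Delta_z$ is the sum of the log-moduli of the unstable open-loop poles. This is Bode's integral. In a nonlinear loop, the part of the expansion that produces entropy is subtracted from the cost.

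- **Independent noise.** Let $z_k=s_{k+1}=g(s_k)+n_k$, where $n_k$ has finite entropy and is independent of the states up to time $k$. Then $A_k^z=0$ and $h_\infty(z)=h(n_0)$. So (14) recovers the known Pesin formula $H_\infty(s|n)=\lambda_+^n$ [12], [13]. In particular, the entropy terms in (14) cannot be omitted.

- **A bilinear model.** Consider $z_k=c+n_k+\beta n_{k-1}z_{k-1}$, a model of the type studied in [21]. Take $n$ to be standard white Gaussian noise and $0<|\beta|\le1$. Since $\mathbb E|\beta n_0|<1$, iteration gives an integrable ergodic solution.

  With $s_k=z_k-n_k$, we have $A^n_k=\beta n_k$ and $A^z_k=-\beta z_k$, so $\Delta_n=0$. Put $\lambda=\mathbb E\log|\beta z_0|$. If $\lambda\le0$, then $\Delta_z=0$. If $\lambda>0$, the difference of two stationary states with the same $z$ is multiplied by $-\beta z_k$ at each step, and so must vanish. Then $z$ determines $s$, and $\Delta_z=\lambda$. Therefore
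  $$h_\infty(z)=\tfrac12\log(2\pi \mathrm e)+\max\{0,\mathbb E\log|\beta z_0|\}.$$
  Every predictor has mean-square error at least $\max\{1,\exp(2\lambda)\}$, although the driving noise has variance one.

## VI. Conclusion

We have extended Shannon's entropy-gain formula to nonlinear filters with memory, hidden states, and side information. The gain is the log-determinant of the linearization minus the rate of information loss, and the Hölder assumption behind this statement is sharp in the sense of Theorem 3. The formula expresses the entropic limits of prediction, generalization, and recursion in terms of the mechanism that generates the signal.

The results concern stationary signals. In Corollary 1 they evaluate the entropic bound without asserting that a predictor attains it. Computing the loss term for chaotic filters and obtaining finite-horizon estimates remain for future work.

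## References

[1] S. Fang and Q. Zhu, "Fundamental limits of prediction, generalization, and recursion: An entropic-innovations perspective," arXiv:2001.03813, 2020.

[2] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[3] M. Kanter, "Lower bounds for nonlinear prediction error in moving average processes," *Ann. Probab.*, vol. 7, pp. 128–138, 1979.

[4] L. A. Shepp, D. Slepian, and A. D. Wyner, "On prediction of moving-average processes," *Bell Syst. Tech. J.*, vol. 59, 1980.

[5] M. S. Derpich, M. Müller, and J. Østergaard, "The entropy gain of linear systems and some of its implications," *Entropy*, vol. 23, art. 947, 2021.

[6] B. C. Geiger and G. Kubin, "On the rate of information loss in memoryless systems," arXiv:1304.5075, 2013.

[7] G. Zang and P. A. Iglesias, "Nonlinear extension of Bode's integral based on an information-theoretic interpretation," *Syst. Control Lett.*, vol. 50, 2003.

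[8] N. C. Martins and M. A. Dahleh, "Feedback control in the presence of noisy channels: 'Bode-like' fundamental limitations of performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[9] S. Yu and P. G. Mehta, "Bode-like fundamental performance limitations in control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[10] N. Garcia, C. Kawan, and S. Yüksel, "Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: A volume growth approach," arXiv:1912.06351.

[11] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935.

[12] F. Ledrappier and L.-S. Young, "Entropy formula for random transformations," *Probab. Theory Related Fields*, vol. 80, 1988.

[13] M. Biskamp, "Pesin's formula for random dynamical systems on $\mathbb R^d$," arXiv:1201.1191, 2012.

[14] D. Lind, K. Schmidt, and T. Ward, "Mahler measure and entropy for commuting automorphisms of compact groups," *Invent. Math.*, vol. 101, 1990.

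[15] H. Li and A. Thom, "Entropy, determinants, and $L^2$-torsion," *J. Amer. Math. Soc.*, vol. 27, 2014.

[16] T. Downarowicz, *Entropy in Dynamical Systems*. Cambridge Univ. Press, 2011.

[17] C. Deninger, "Determinants on von Neumann algebras, Mahler measures and Ljapunov exponents," *J. Reine Angew. Math.*, vol. 651, 2011.

[18] T. Shah and S. Tiomkin, "Emergence of physical intelligence via controllable information production," arXiv:2601.22449, 2026.

[19] L. Arnold, *Random Dynamical Systems*. Springer, 1998.

[20] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, 1978.

[21] C. W. J. Granger and A. P. Andersen, *An Introduction to Bilinear Time Series Models*. Vandenhoeck & Ruprecht, 1978.
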